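# Unbiased estimation from a single path of an ergodic process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which parameters of an unknown stationary ergodic process on a finite alphabet can be estimated with exactly zero bias from one sample path, observed up to a stopping time. They are the differences of two bounded, convex, upper semicontinuous functions of the law. The entropy rate and the mean square error of the best predictor based on the infinite past have unbiased estimators. Transition probabilities and the error of the best linear predictor have none. We also find all isomorphism invariants that have unbiased estimators, decide when moments beyond the first can be finite, and characterize the laws that can be simulated exactly from the path. An explicit entropy estimator is unbiased for every stationary process and asymptotically normal for ergodic Markov chains.

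*2020 Mathematics Subject Classification.* 62G05, 62L12, 60G10, 60G25, 37A35.

*Key words and phrases.* Unbiased estimation, stationary processes, stopping times, entropy.

## 1. Introduction

The theory of universal estimation for stationary processes is mostly a theory of limits. This paper concerns a property that an estimator must have already when it stops: unbiasedness.

Entropy is the natural test case. The entropy rate $h$ of an ergodic process can be estimated consistently, for instance by the length of a universal code. The bias of such an estimate can vanish arbitrarily slowly (Shields, 1993), and bias is the main source of error in practice too (Gao et al., 2008).

**Problem 1** *Are there a stopping time $\tau$ and an estimate $\hat H(X_1,\dots,X_\tau)$ such that $E\hat H=h$ for every stationary and ergodic binary time series?*

**Problem 2** *Which parameters of a stationary and ergodic time series can be estimated in this way?*

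For independent observations these questions have a long history. Halmos (1946) treated samples of fixed size. With such samples entropy has no unbiased estimator (Paninski, 2003). Sequential sampling gives more: see Girshick et al. (1946), Keane and O'Brien (1994), Jacob and Thiery (2015) and, for entropy, Montgomery-Smith and Schürmann (2014).

In Monte Carlo simulation, bias is removed by sampling from a telescoping series; see McLeish (2011), Glynn and Rhee (2014), Rhee and Glynn (2015) and Blanchet and Glynn (2015). There the series is controlled through convergence rates, which ergodicity alone does not supply.

Our starting point is the intermittent estimator of Morvai (2003) and Morvai and Weiss (2021). The latter paper proves consistency, integrability and, under a further condition, a limit theorem governed by the conditional variance given the infinite past. Behind these asymptotic results are two exact identities, their Lemmas 4.1 and 4.3. Shifting by their recurrence times preserves every stationary law. Reading the data backwards from these times produces a sequence with exactly the law of the unobserved past. So stopping times can give exact information under stationarity alone, and Problem 2 asks how much.

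In this paper we answer Problem 1 affirmatively and solve Problem 2 for finite alphabets. We then make the answer explicit for functions of the marginals, for functions of the conditional distribution given the infinite past, and for isomorphism invariants. The last case is the counterpart, for unbiasedness, of the theorem of Ornstein and Weiss (2007) that entropy is the only finitely observable invariant. We know of no earlier result on either problem for the class of all ergodic processes.

Section 2 contains the statements and examples. The theorems are proved in Section 3, and the auxiliary lemmas are in the Appendix.

## 2. Results

Unless stated otherwise, $\mathcal X$ is a finite alphabet with at least two letters. The process $\{X_n\}_{n=-\infty}^{\infty}$ is stationary, and only $X_1,X_2,\dots$ are observed. We write $X_m^n=(X_m,\dots,X_n)$, and $T$ is the left shift. Logarithms are to base 2.

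Let $\mathcal S$ be the compact convex set of stationary laws with the weak topology, and let $\mathcal E\subset\mathcal S$ be the set of ergodic laws. For a word $w$ put $\mu(w)=\mu(X_1^{|w|}=w)$. The entropy rate $h(\mu)$ is affine and upper semicontinuous on $\mathcal S$. A *cylinder function* is a function of finitely many coordinates.

**Definition 2.1.** Let $U$ be uniform on $[0,1]$ and independent of the process. An *estimator* consists of a stopping time $\tau\ge1$ for the $\sigma$-algebras $\sigma(U,X_1^n)$ and a real Borel function $\hat\theta=\hat\theta(U,X_1^\tau)$. It is *nonrandomized* if neither uses $U$.

Let $\mathcal C\subset\mathcal E$ and $\theta:\mathcal C\to\mathbb R$. The estimator is *unbiased* for $\theta$ if, for every $\mu\in\mathcal C$,
$$\tau<\infty\ \text{almost surely},\qquad E_\mu|\hat\theta|<\infty,\qquad E_\mu\hat\theta=\theta(\mu).$$
In that case $\theta$ is called *estimable*. When no class is named, $\mathcal C=\mathcal E$.

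**Example 2.2.** By Lemma 4.1 of Morvai and Weiss (2021), each of their estimators $m_n$ is unbiased for $E_\mu f(X_1)$. A bounded stopping time can only give the expectation of a cylinder function. It therefore gives neither the entropy nor the variance of a binary process.

We begin with the main result.

**Theorem 2.3.** *For a function $\theta:\mathcal E\to\mathbb R$ the following are equivalent.*

*(a) $\theta$ is estimable.*

*(b) $\theta$ has a nonrandomized unbiased estimator.*

*(c) There are bounded, convex, upper semicontinuous functions $v_1,v_2$ on $\mathcal S$ such that $\theta=v_1-v_2$ on $\mathcal E$.*

**Remark 2.4.** If $\hat\theta$ is as in (b), then $\frac1n\sum_{t<n}\hat\theta\circ T^t$ is known at the stopping time $\max_{t<n}(t+\tau\circ T^t)$. These intermittent estimators are unbiased for every $n$. By the ergodic theorem they converge to $\theta(\mu)$ almost surely and in $L^1$.

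The proof also shows that $E_\mu|\hat\theta|$ is bounded on $\mathcal S$. So for a nonergodic law, $E_\mu\hat\theta$ is the average of $\theta$ over the ergodic components.

**Example 2.5.** Take $v_1=h$ and $v_2=0$. We get a single function $\hat H$ of the path, almost surely determined by finitely many letters, such that $E_\mu\hat H=h(\mu)$ for every stationary $\mu$. This solves Problem 1.

Next we treat three families of parameters. Let $\Delta$ be the simplex of distributions on $\mathcal X$. Write $\mu|_k$ for the law of $X_1^k$. The set $\{\mu|_k:\mu\in\mathcal S\}$ is a polytope. Its relative interior $\mathcal P_k$ consists of the members that give positive mass to all words of length $k$.

**Theorem 2.6.** *(i) Let $\psi:\mathcal P_k\to\mathbb R$. The parameter $\psi(\mu|_k)$ is estimable on $\{\mu\in\mathcal E:\mu|_k\in\mathcal P_k\}$ if and only if $\psi$ is a difference of two bounded convex functions.*

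*(ii) Let $\psi:\Delta\to\mathbb R$ be continuous. The parameter*
$$E_\mu\,\psi\big(P(X_1=\cdot\,|X_{-\infty}^0)\big)$$
*is estimable if and only if $\psi$ is a difference of two bounded convex functions.*

*(iii) Let $\theta$ be defined on the nonperiodic ergodic laws, with equal values on laws whose two-sided shifts are isomorphic. Then $\theta$ is estimable on this class if and only if $\theta=\psi(h)$, where $\psi$ is a difference of two bounded nondecreasing convex functions on $[0,\log|\mathcal X|]$.*

**Example 2.7.** By Theorem 2.3, variances, covariances, standard deviations, block entropies and mutual informations of blocks are estimable. In contrast, the transition probability $\mu(11)/\mu(1)$ of a binary process is not estimable, even when all words of length two have positive probability. Indeed, it has no limit at the vertex given by the process of zeros. But a bounded convex function on the relative interior of a polytope extends continuously to the polytope (Gale et al., 1968).

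**Example 2.8.** For $f:\mathcal X\to\mathbb R$ let $\eta^2=\operatorname{Var}(f(X_1)|X_{-\infty}^0)$. The limit law in Theorem 2.16 of Morvai and Weiss (2021) has variance $E\eta^2$ and characteristic function $Ee^{-\eta^2t^2/2}$. By (ii), both are estimable. So is the least probability of error in guessing $X_1$ from the infinite past.

**Example 2.9.** The invariants $h^2$ and $2^h$ are estimable. The invariant $\sqrt h$ can be estimated consistently but not without bias, since the functions $\psi$ in (iii) are Lipschitz near zero.

The number $E\eta^2$ is the mean square error of the best predictor. Its linear analogue is
$$s(\mu)=\inf_{m,\,b,\,b_0,\dots,b_m}E_\mu\Big(f(X_1)-b-\sum_{j=0}^m b_jf(X_{-j})\Big)^2 .$$

**Theorem 2.10.** *If $f$ is not constant, then $s$ is not estimable.*

We turn to integrability.

**Theorem 2.11.** *For $\theta:\mathcal E\to\mathbb R$ the following are equivalent.*

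*(a) There are an unbiased estimator and a Borel function $\Psi\ge0$, with $\Psi(t)/t\to\infty$ as $t\to\infty$, such that $E_\mu\Psi(|\hat\theta|)<\infty$ for all $\mu\in\mathcal E$.*

*(b) $\theta(\mu)=E_\mu F(X_1^\infty)$ for some continuous function $F$.*

*(c) $\theta$ is bounded, and for every $\epsilon>0$ it has an unbiased estimator with values in $[\inf\theta-\epsilon,\sup\theta+\epsilon]$.*

**Remark 2.12.** Entropy fails (b), because it vanishes on the dense set of periodic laws. Hence every unbiased entropy estimator fails to be in $L\log L$ for some ergodic process.

For regular processes, however, unbiasedness costs nothing to first order. We show this with an explicit estimator. A *hidden Markov process* means a function of a stationary finite state Markov chain.

For each $m$, consider a chain on $\{1,\dots,m\}$ with a uniform initial state and with independent, uniformly distributed rows of its transition matrix. Apply a map from $\{1,\dots,m\}$ to $\mathcal X$. Let $R$ be a mixture, with positive weights, of the countably many laws so obtained (cf. Ryabko, 1988). Put
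$$\ell(w)=-\log R(w)+2\log(|w|+1),\qquad L(w)=\min_{w=w_1\cdots w_r}\sum_{i=1}^r\ell(w_i),$$
where the minimum is over all factorizations into nonempty words. Then $L(vw)\le L(v)+L(w)$. So for even $N$,
$$D_N=\frac{L(X_1^{N/2})+L(X_{N/2+1}^N)-L(X_1^N)}{N}\ge0 .$$

For $j\ge1$ let $p_{n,j}=n^{-1/2}2^{-3j/2}$. Choose disjoint intervals of these lengths in $[0,n^{-1/2}]$. Let $J=j$ if $U$ lies in the $j$-th interval, and let $J=0$ if it lies in none. Define
$$\tau_n=2^Jn,\qquad \hat H_n=\frac{L(X_1^n)}n-\sum_{j\ge1}I_{\{J=j\}}\frac{D_{2^jn}}{p_{n,j}}. \tag{2.1}$$

**Theorem 2.13.** *For every stationary law, $E\hat H_n=h$ and $E\tau_n\le n+3\sqrt n$. For every ergodic law, $\hat H_n\to h$ almost surely and in $L^1$. For every hidden Markov law $\mu$,*
$$E_\mu\Big(\hat H_n+\frac1n\log\mu(X_1^n)\Big)^2=O(n^{-3/2}\log^2n). \tag{2.2}$$
*In particular, for an ergodic Markov chain of any order, $n\operatorname{Var}\hat H_n\to\sigma^2$ and $\sqrt n(\hat H_n-h)$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=\lim_n n^{-1}\operatorname{Var}(\log\mu(X_1^n))$.*

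**Remark 2.14.** The proof of unbiasedness applies to any measurable subadditive $L$ on any alphabet. It shows that (2.1) has mean $\lim_n EL(X_1^n)/n$, provided the terms are integrable and the limit is finite. With $L(w)=(\sum_i w_i)^2/|w|$ this gives an unbiased estimator of $(EX_1)^2$, and hence of the variance, for all square integrable real ergodic processes.

The auxiliary process of Morvai and Weiss (2021) is an exact sample of the time reversal of the unknown process. We now ask what else can be sampled. Let $Q_\mu$, $\mu\in\mathcal E$, be laws on $\{0,1\}^{\mathbb N}$. The family can be *simulated* if there are $\{0,1\}$-valued estimators $Y_1,Y_2,\dots$ that stop almost surely and have joint law $Q_\mu$ under each $\mu\in\mathcal E$.

**Theorem 2.15.** *The family can be simulated if and only if, for every binary word $v$, the parameter $Q_\mu(v)$ has a nonnegative unbiased estimator. If $\inf_\mu Q_\mu(v)>0$ for every $v$, this holds if and only if every $Q_\mu(v)$ has the form $E_\mu F_v(X_1^\infty)$ with $F_v$ continuous.*

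Our last theorem concerns infinite alphabets.

**Theorem 2.16.** *(i) For a compact metric alphabet, (c) implies (a) in Theorem 2.3.*

*(ii) For a countable alphabet, the entropy rate is estimable on the class of ergodic laws with $H(X_1)<\infty$.*

**Example 2.17.** For processes with values in $[0,1]$, the parameter $E\operatorname{Var}(X_1|X_{-\infty}^0)$ is estimable. It is affine, because the past determines the ergodic component. It is upper semicontinuous, because it is the infimum of the errors of continuous predictors with finite memory.

**Remark 2.18.** We do not know whether the characterization in Theorem 2.3 holds for countably infinite alphabets.

## 3. Proofs

For $\mu\in\mathcal S$, let $\mu^{[n]}$ be the law obtained by concatenating independent blocks with law $\mu|_n$ and shifting by a uniform element of $\{0,\dots,n-1\}$. This law is ergodic, and $\mu^{[n]}\to\mu$. The extreme points of a metrizable compact convex set form a $G_\delta$ set. Hence $\mathcal E$ is a dense $G_\delta$ subset of $\mathcal S$.

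All the necessity proofs use the following observation. For any estimator and any Borel $\Psi\ge0$, integrating out $U$ gives
$$E_\mu\big(\Psi(\hat\theta)I_{\{\tau<\infty\}}\big)=\sum_w c_w\,\mu(w), \tag{3.1}$$
where the coefficients $c_w\in[0,\infty]$ do not depend on $\mu$.

Suppose that $\hat\theta$ is unbiased on a class $\mathcal C$ that is not meager in $\mathcal S$. This is true of each class in Theorems 2.3 and 2.6. Let $u_+$ and $u_-$ be (3.1) for the positive and negative parts of $\hat\theta$. By Lemma 4.1 they are bounded. Put $\bar\theta=u_+-u_-$ and $u=u_++u_-\ge0$. Then $\bar\theta=\theta$ on $\mathcal C$, and
$$u+\bar\theta\ \text{ and }\ u-\bar\theta\ \text{ are bounded, affine and lower semicontinuous on }\mathcal S. \tag{3.2}$$
Consequently, given $\mu\in\mathcal S$ and $\epsilon>0$, all $\nu$ close enough to $\mu$ satisfy
$$u(\nu)\ge u(\mu)+|\bar\theta(\nu)-\bar\theta(\mu)|-\epsilon. \tag{3.3}$$
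Oscillation inequalities of this kind are standard for differences of semicontinuous functions (cf. Haydon et al., 1991).

### 3.1. Proof of Theorem 2.3

Clearly (b) implies (a). To see that (a) implies (c), take $v_1=-u_-$ and $v_2=-u_+$.

Assume (c). Apply Lemma 4.3 to $C-v_1$ and $C-v_2$ for a large constant $C$, and subtract. This gives cylinder functions $\phi_k$ of $X_1^\infty$ such that
$$\sum_{k\ge0}E_\mu|\phi_k|<\infty,\qquad\sum_{k\ge0}E_\mu\phi_k=\theta(\mu)\qquad(\mu\in\mathcal E). \tag{3.4}$$
Let $J$ be a function of $U$ with $P(J=k)=2^{-k-1}$. Then $2^{J+1}\phi_J$ is unbiased, which gives (a). This is the single term estimator of Rhee and Glynn (2015).

To get (b), we replace the random choice of $J$ by recurrence times. Enumerate the periodic ergodic laws as $\omega_1,\omega_2,\dots$. By Lemma 4.5 we may assume, in addition to (3.4), that
$$E_{\omega_i}\phi_k=0\qquad\text{for }i<k. \tag{3.5}$$
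Take the decreasing sets $M_k$ of Lemma 4.4. Write $X=X_1^\infty$ and $r_k=\min\{t\ge1:T^tX\in M_k\}$, and define
$$\hat\theta=\sum_{k\ge0}I_{\{X\in M_k\}}\sum_{t=0}^{r_k-1}\phi_k(T^tX). \tag{3.6}$$
Almost surely $X$ lies in only finitely many $M_k$, and by Poincaré recurrence the corresponding $r_k$ are finite. Each $M_k$ and each $\phi_k$ depends on finitely many letters. So (3.6) can be evaluated at an almost surely finite stopping time.

Let $\mu\in\mathcal E$. If $\mu(M_k)>0$, Kac's formula states that
$$E_\mu\Big(I_{\{X\in M_k\}}\sum_{t<r_k}\phi(T^tX)\Big)=E_\mu\phi$$
for every integrable $\phi$. Hence the $k$-th term of (3.6) has mean $E_\mu\phi_k$ and $L^1$ norm at most $E_\mu|\phi_k|$. If $\mu(M_k)=0$, then $\mu=\omega_i$ for some $i<k$, and both assertions hold by (3.5). Now (3.4) shows that $\hat\theta$ is unbiased. ∎

### 3.2. Proof of Theorem 2.6

In each part, necessity is proved by finding a bounded function $c$ such that $c+\psi$ and $c-\psi$ are concave. Then
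$$\psi=\tfrac12(\psi-c)-\tfrac12(-\psi-c)$$
is a difference of bounded convex functions. This is the control function criterion (cf. Veselý and Zajíček, 1989).

*Part (i).* Extend a bounded convex function on $\mathcal P_k$ by giving it its supremum on the relative boundary. The extension is convex and upper semicontinuous. So sufficiency follows from Theorem 2.3.

For necessity, first note that every $\nu\in\mathcal S$ with $\nu|_k=p\in\mathcal P_k$ is a limit of ergodic laws with the same marginal $p$. To see this, mix $\nu$ with a small multiple of the Markov chain of order $k-1$ with marginal $p$. All words then have positive probability. The Markov approximations of high order to this mixture are ergodic and have marginal $p$.

Put $c(p)=\sup\{u(\mu):\mu\in\mathcal E,\ \mu|_k=p\}$. Let $p=tp'+(1-t)p''$, and let $\mu',\mu''$ be ergodic with marginals $p',p''$. Approximate $t\mu'+(1-t)\mu''$ as above. By (3.2),
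$$c(p)\pm\psi(p)\ge t\big(u(\mu')\pm\psi(p')\big)+(1-t)\big(u(\mu'')\pm\psi(p'')\big).$$
Taking suprema over $\mu'$ and $\mu''$ shows that $c\pm\psi$ are concave. They are bounded by (3.2).

*Part (ii).* Call the parameter $\theta$. By the extension theorem quoted in Example 2.7, it is enough to prove sufficiency for continuous convex $\psi$. The functions
$$\mu\mapsto E_\mu\psi\big(P(X_1=\cdot\,|X_{-m}^0)\big)$$
are continuous on $\mathcal S$. They increase to $\theta$ by Jensen's inequality and martingale convergence, so $\theta$ is lower semicontinuous. It is also affine, because the infinite past determines the ergodic component. Theorem 2.3 applies with $v_1=0$ and $v_2=-\theta$.

For necessity, consider finitely supported probabilities $\beta$ on $\Delta$. A *splitting* takes some of the mass at a point $p=tp'+(1-t)p''$ and moves it to $p'$ and $p''$ in the proportions $t$ and $1-t$. If it changes $\beta$ to $\beta'$, its *cost* is $|\int\psi\,d\beta'-\int\psi\,d\beta|$.

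Let $c(p)$ be the supremum of the total cost over finite sequences of splittings starting from $\delta_p$. Splitting $\delta_p$ once and then treating the two parts separately gives
$$c(p)\ge tc(p')+(1-t)c(p'')+|t\psi(p')+(1-t)\psi(p'')-\psi(p)|.$$
So it suffices to prove that $c\le\sup u$.

For $\mathbf p=(p_1,\dots,p_q)\in\Delta^q$, define a law $\nu_{\mathbf p}$ as follows. Repeat $\mathbf p$ periodically with a uniform phase, and draw the letters independently from the resulting distributions. This law is ergodic. The distribution used at time 1 is the limiting empirical distribution of $X_{1-q},X_{1-2q},\dots$, so the past determines it. Hence
$$\theta(\nu_{\mathbf p})=\frac1q\sum_{j=1}^q\psi(p_j). \tag{3.7}$$

Fix a sequence of splittings $\beta_0=\delta_p,\beta_1,\dots,\beta_r$, and let $\epsilon>0$. On a finite subset of $\Delta$ there are stochastic matrices $K_i$ with $\beta_{i+1}=\beta_iK_i$ and $\sum_zK_i(y,z)z=y$ for all $y$.

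Start with $\mathbf p_0=(p)$. Given $\mathbf p_i$, repeat it indefinitely and replace its entries independently according to $K_i$. Let $\mathbf p'$ consist of the first $N$ periods. The probability $\nu_{\mathbf p'}(w)$ is the cyclic average over $t$ of $\prod_jp'_{t+j}(w_j)$. Apart from the boundedly many terms that wrap around, the replacement preserves the means of these products.

By the law of large numbers for bounded, finitely dependent variables, $\nu_{\mathbf p'}\to\nu_{\mathbf p_i}$ almost surely as $N\to\infty$. Also, the empirical distribution of $\mathbf p'$ tends to that of $\mathbf p_i$ multiplied by $K_i$. So we can choose $\mathbf p_{i+1}$ such that (3.3) holds with $\mu=\nu_{\mathbf p_i}$ and $\nu=\nu_{\mathbf p_{i+1}}$, and such that its empirical distribution is within $(i+1)\epsilon$ of $\beta_{i+1}$ in $\ell^1$.

Sum (3.3) over $i$ and use (3.7). The total cost is at most $\sup u+r\epsilon+2r^2\epsilon\max|\psi|$. Let $\epsilon\to0$.

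*Part (iii).* If $\psi$ is bounded, nondecreasing and convex, then $\psi\circ h$ is bounded, convex and upper semicontinuous. This gives sufficiency.

For necessity we use the generator theorem of Krieger (1970) in the following form (Denker et al., 1976, Chapter 28). If $\nu\in\mathcal E$ and an aperiodic ergodic system has entropy less than $h(\nu)$, then every neighborhood of $\nu$ in $\mathcal S$ contains a law isomorphic to that system.

Let $0\le t<\log|\mathcal X|$, and consider the compact set $\mathcal S_t=\{\nu\in\mathcal S:h(\nu)\ge t\}$. Every member of $\mathcal S_t$ is a limit of ergodic laws of entropy greater than $t$. To see this, mix it with a small multiple of the uniform independent law and take Markov approximations. Therefore the isomorphism class of each nonperiodic ergodic law of entropy $t$ is dense in $\mathcal S_t$.

The restriction of $\bar\theta$ to $\mathcal S_t$ is a difference of bounded semicontinuous functions, so it has a point of continuity. It is constant on each of these dense classes, so all the constants agree. Only one law has entropy $\log|\mathcal X|$. Thus $\theta=\psi(h)$ for a bounded function $\psi$.

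Let $c(t)$ be the supremum of $u$ over nonperiodic ergodic laws of entropy $t$. Suppose that $t<\log|\mathcal X|$ and $t\le\alpha t'+(1-\alpha)t''$, where $0\le\alpha\le1$. The corresponding mixture of two such laws of entropies $t'$ and $t''$ lies in $\mathcal S_t$. It is therefore a limit of nonperiodic ergodic laws of entropy $t$. As in part (i), (3.2) gives
$$(c\pm\psi)(t)\ge\alpha(c\pm\psi)(t')+(1-\alpha)(c\pm\psi)(t'').$$
Hence $c\pm\psi$ are concave and nonincreasing, as required. ∎

### 3.3. Proof of Theorem 2.10

Let $\mu\in\mathcal S$. Let $\nu$ be obtained from a stationary sequence of *pairwise* independent blocks with law $\mu|_n$, by concatenating them and choosing a uniform phase. Then
$$s(\nu)\ge s(\mu). \tag{3.8}$$
Indeed, given the phase, the error of an affine predictor is $A-B$, where $A$ involves only the current block and $B$ is linear in the values of $f$ on earlier blocks. These are uncorrelated, so $E(A-B)^2\ge\operatorname{Var}A\ge s(\mu)$.

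Suppose that $s$ is estimable, and take $u$ and $\bar\theta$ as in (3.2). Let $s_0>0$ be the value of $s$ at the uniform independent law. Let $\mu$ be any ergodic law with $s(\mu)\ge s_0$.

Choose a step function $W:\mathbb R/\mathbb Z\to\mathcal X^n$ that carries Lebesgue measure to $\mu|_n$. For independent uniform $\alpha$ and $\beta$, the blocks $W(k\alpha+\beta)$, $k\in\mathbb Z$, are stationary and pairwise independent. Let $\nu_n$ be the resulting law. Then $\nu_n\to\mu$, and $s(\nu_n)\ge s_0$ by (3.8).

Given an irrational $\alpha$, the process is a factor of a tower of constant height over a rotation. It is therefore ergodic with discrete spectrum, and its linear prediction error is zero by the Kolmogorov–Szegő formula. Integrating (3.1) over $\alpha$ gives $\bar\theta(\nu_n)=0$. By (3.3), we can fix $n$ with $u(\nu_n)\ge u(\mu)+s_0/2$.

Now put $\mu'=\nu_n^{[m]}$ with $m$ large. This law is ergodic, and $s(\mu')\ge s_0$ by (3.8). By (3.3), $u(\mu')\ge u(\mu)+s_0/4$. Repeating the step makes $u$ unbounded, which is a contradiction. ∎

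### 3.4. Proof of Theorem 2.11

Assume (a). By (3.1) and Lemma 4.1, $E_\mu\Psi(|\hat\theta|)$ is bounded on $\mathcal S$. Let $\hat\theta_C=\max(-C,\min(C,\hat\theta))$. Then $E_\mu\hat\theta_C\to\bar\theta(\mu)$ uniformly on $\mathcal S$ as $C\to\infty$.

By the ergodic decomposition, $\tau$ is almost surely finite under every stationary law. So (3.1) shows that both functions $C\pm E_\mu\hat\theta_C$ are lower semicontinuous. Thus $E_\mu\hat\theta_C$ is continuous, and $\theta$ has a continuous affine extension to $\mathcal S$. The same conclusion is immediate from (b).

Apply the last assertion of Lemma 4.3 to this extension. Then $F=\sum_k\phi_k$ is continuous, which gives (b). If $P(J=k)=2^{-k}$ for $k\ge1$, the estimator $\phi_0+2^J\phi_J$ gives (c). Finally, (c) implies (a). ∎

### 3.5. Proof of Theorem 2.13

We have
$$\sum_{|w|=n}2^{-L(w)}\le\sum_{r\ge1}\ \sum_{n_1+\dots+n_r=n}\ \prod_{i}(n_i+1)^{-2}\le1, \tag{3.9}$$
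where the last inequality follows by induction from $\sum_{m\ge1}(m+1)^{-2}<1$. Hence $e_n=EL(X_1^n)/n$ satisfies $e_n\ge H(X_1^n)/n\ge h$.

Suppose a row of an $m$-state transition matrix is used $N$ times, with counts $N_1,\dots,N_m$. In the uniform mixture it contributes
$$\binom{N+m-1}{m-1}^{-1}\binom{N}{N_1,\dots,N_m}^{-1}\ge(N+1)^{-m}\prod_jp_j^{N_j}$$
for every probability vector $(p_j)$. So for every hidden Markov law $\nu$ there is a constant $C$ such that
$$L(w)\le\ell(w)\le-\log\nu(w)+C\log(|w|+1). \tag{3.10}$$
Take for $\nu$ the Markov approximation of order $k$ to a stationary law. This gives $\limsup e_n\le H(X_{k+1}|X_1^k)$ for every $k$. Therefore $e_n\to h$.

By stationarity, $ED_N=e_{N/2}-e_N$. The correction subtracted in (2.1) is nonnegative, and its mean is
$$\sum_{j\ge1}(e_{2^{j-1}n}-e_{2^jn})=e_n-h.$$
Hence $E\hat H_n=h$. Also $E\tau_n\le n+\sqrt n\sum_{j\ge1}2^{-j/2}\le n+3\sqrt n$.

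The correction tends to zero in $L^1$, and it vanishes once $n^{-1/2}<U$. For an ergodic law, $L(X_1^n)/n\to h$ almost surely and in $L^1$ by the subadditive ergodic theorem (Kingman, 1968). This proves consistency.

Let $\mu$ be hidden Markov. Put
$$W_N=L(X_1^N)+\log\mu(X_1^N),\qquad V_N=\log\frac{\mu(X_1^N)}{\mu(X_1^{N/2})\mu(X_{N/2+1}^N)},$$
the latter for even $N$. By (3.10), $W_N\le C\log(N+1)$. By (3.9), $P(W_N\le-t)\le2^{-t}$. Thus $\|W_N\|_2=O(\log N)$.

Conditioning on the hidden state at the start of $w$ gives $\mu(vw)\le C\mu(v)\mu(w)$, so $V_N$ is bounded above. Its denominator sums to one over all words of length $N$, so $P(V_N\le-t)\le2^{-t}$. Thus $\|V_N\|_2=O(1)$. Since
$$ND_N=W_{N/2}+W_{N/2}\circ T^{N/2}-W_N+V_N,$$
we get $\|D_N\|_2=O(N^{-1}\log N)$. The second moment of the correction is therefore
$$\sum_{j\ge1}\frac{ED_{2^jn}^2}{p_{n,j}}\le Cn^{-3/2}\sum_{j\ge1}2^{-j/2}\log^2(2^jn)=O(n^{-3/2}\log^2n).$$
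Together with the bound on $W_n$, this proves (2.2).

For an ergodic Markov chain, $-\log\mu(X_1^n)$ differs by a bounded amount from an additive functional of an irreducible finite chain. The last assertions follow from (2.2) and the central limit theorem for such functionals. ∎

### 3.6. Proof of Theorem 2.15

If the family can be simulated, then $I_{\{Y_1^{|v|}=v\}}$ is a nonnegative unbiased estimator of $Q_\mu(v)$.

For the converse, call a function on $\mathcal X^{\mathbb Z}$ *admissible* if it is a countable sum of nonnegative cylinder functions. By (3.1), there are admissible $\sigma_v$ with $E_\mu\sigma_v=Q_\mu(v)$ for all $\mu\in\mathcal E$. Start with $\rho_\emptyset=1$ and apply Lemma 4.6 recursively. We obtain admissible $\rho_v$ such that
$$\rho_{v0}+\rho_{v1}\le\rho_v,\qquad E_\mu\rho_v=Q_\mu(v).$$
The inequality is then an equality almost surely.

These functions may depend on the unobserved past. We therefore evaluate them at the two-sided copy $\tilde X$ of Lemma 4.7. Order the words of length $n$ lexicographically, and put $Y_1^n=v$ when
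$$U<\sum_{v'\le v}\rho_{v'}(\tilde X)\qquad\text{and}\qquad1-U<\sum_{v'\ge v}\rho_{v'}(\tilde X).$$
Almost surely exactly one $v$ qualifies, and the choices for different $n$ are compatible. The probability of $v$ is $E_\mu\rho_v=Q_\mu(v)$. A strict lower bound for an admissible function is verified by finitely many coordinates. So $Y_1^n$ is found after finitely many observations.

The second assertion now follows from Theorem 2.11. ∎

### 3.7. Proof of Theorem 2.16

Lemma 4.3 holds for compact metric alphabets. It gives (3.4), and hence (i).

For (ii), take $\mathcal X=\{1,2,\dots\}$ and $X_n^{(m)}=\min(X_n,m)$. Put
$$A_m=H(X_1^{(m+1)}|X_1^{(m)}),\qquad B_m=h(X^{(m+1)})-h(X^{(m)}).$$
Then $\sum_mA_m=H(X_1)$ and $\sum_mB_m=h$.

Regard these as functions of the law of the finite valued process $X^{(m+1)}$. The function $A_m$ is continuous and concave, and $B_m$ is affine. By subadditivity, $B_m$ is the infimum of the normalized conditional block entropies. So it is upper semicontinuous, and $0\le B_m\le A_m$.

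Apply Lemma 4.3 to $A_m$ and to $A_m-B_m$, and subtract. We get cylinder functions $\phi_{m,k}$ such that, for every ergodic law,
$$\sum_kE\phi_{m,k}=B_m,\qquad\sum_kE|\phi_{m,k}|\le2A_m+2^{-m}.$$
If $H(X_1)<\infty$, the double series converges absolutely in $L^1$ and has mean $h$. Choose one term at random, as after (3.4). ∎

## 4. Appendix

In Lemmas 4.2 and 4.3 the alphabet may be any compact metric space. Choose continuous cylinder functions $f_i$ with $|f_i|\le1$ and dense linear span, and metrize $\mathcal S$ by
$$d(\mu,\nu)=\sum_{i\ge1}2^{-i}|E_\mu f_i-E_\nu f_i|.$$

**Lemma 4.1.** *Let $g(\mu)=\sum_wc_w\mu(w)$ with $c_w\in[0,\infty]$. If $g$ is finite on a nonmeager subset of $\mathcal S$, then it is bounded on $\mathcal S$.*

*Proof:* The function $g$ is nonnegative, affine and lower semicontinuous. One of the closed sets $\{g\le C\}$, $C\in\mathbb N$, has an interior point $\mu_0$. Since $d((1-t)\mu_0+t\nu,\mu_0)\le2t$, there is $t>0$ such that $(1-t)\mu_0+t\nu$ lies in this set for all $\nu$. Hence $g(\nu)\le C/t$. ∎

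The next lemma is due to Mokobodzki (cf. Alfsen, 1971). We include a proof for convenience.

**Lemma 4.2.** *Let $u\ge0$ be bounded, concave and lower semicontinuous on $\mathcal S$, and let $\epsilon>0$. There are continuous concave functions $-\epsilon\le g_1\le g_2\le\cdots$ that converge pointwise to $u$.*

*Proof:* Let $\Pi$ be a probability on $\mathcal S$ with barycenter $\mu$. Partition $\mathcal S$ into finitely many small Borel sets, and move the mass of each to its barycenter. This gives finitely supported probabilities with barycenter $\mu$ that converge weakly to $\Pi$. By lower semicontinuity and concavity, $\int u\,d\Pi\le u(\mu)$.

Let $f<u$ be continuous. By compactness, $f\le u-\delta$ for some $\delta>0$. The infimum of $A(\mu)$ over continuous affine $A\ge f$ equals the supremum of $\int f\,d\Pi$ over probabilities $\Pi$ with barycenter $\mu$ (Phelps, 2001, Proposition 3.1). It is therefore less than $u(\mu)$.

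So the open sets $\{A<u\}$, for such $A$, cover $\mathcal S$. The minimum of the functions $A$ in a finite subcover is a continuous concave function $g$ with $f\le g<u$.

Now choose continuous functions $F_k\uparrow u$ with $-\epsilon\le F_k<u$. Apply the preceding step to $F_1$, and then successively to $\max(F_k,g_{k-1})$. ∎

The following construction compares a block with its subblocks, as in Blanchet and Glynn (2015). Here concavity makes the differences almost nonnegative, so no rate of convergence is needed.

**Lemma 4.3.** *For $u$ and $\epsilon$ as in Lemma 4.2, there are continuous cylinder functions $\phi_k$ of $X_1^\infty$ such that, for every $\mu\in\mathcal E$,*
$$\sum_{k\ge0}E_\mu\phi_k=u(\mu),\qquad\sum_{k\ge0}E_\mu|\phi_k|\le u(\mu)+4\epsilon.$$
*If $u$ is any continuous affine function, the first identity can be achieved with $\min u\le\phi_0\le\max u$ and $|\phi_k|\le\epsilon2^{-k}$ for $k\ge1$.*

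*Proof:* Let $\pi_w$ be the law of the periodic repetition of $w$ with a uniform phase. There are numbers $\delta_n\to0$ such that
$$d\Big(\pi_{w_1\cdots w_r},\frac1r\sum_{i=1}^r\pi_{w_i}\Big)\le\delta_n,\qquad d(E_\mu\pi_{X_1^n},\mu)\le\delta_n \tag{4.1}$$
for all words $w_1,\dots,w_r$ of length $n$ and all $\mu\in\mathcal S$. Indeed, a window of length $m$ crosses a block boundary for at most a fraction $m/n$ of the phases.

Take the functions $g_k$ of Lemma 4.2. Choose $n_1<n_2<\cdots$, each dividing the next, so that $g_k$ changes by at most $\epsilon2^{-k}$ between points at distance at most $\delta_{n_k}$. For $|w|=n_k$ put $G_k(w)=g_k(\pi_w)$.

Let $\phi_0=G_1(X_1^{n_1})$. For $k\ge1$, cut $X_1^{n_{k+1}}$ into words $w_1,\dots,w_r$ of length $n_k$ and put
$$\phi_k=G_{k+1}(X_1^{n_{k+1}})-\frac1r\sum_{i=1}^rG_k(w_i).$$
Since $g_{k+1}\ge g_k$ and $g_k$ is concave, (4.1) gives $\phi_k\ge-\epsilon2^{-k}$. This also holds for $k=0$.

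By stationarity, Jensen's inequality and (4.1),
$$\sum_{j<k}E_\mu\phi_j=E_\mu G_k(X_1^{n_k})\le g_k(\mu)+\epsilon2^{-k}\le u(\mu)+\epsilon2^{-k}.$$
If $\mu$ is ergodic, then $\pi_{X_1^n}\to\mu$ almost surely. Hence $\liminf_kE_\mu G_k(X_1^{n_k})\ge g_j(\mu)$ for every $j$. This proves the identity. The bound follows from $|\phi_k|\le\phi_k+2\epsilon2^{-k}$.

If $u$ is continuous and affine, take $g_k=u$ for all $k$. Then (4.1) bounds $\phi_k$ on both sides for $k\ge1$. ∎

In the next two lemmas, $O_i\subset\mathcal X^{\mathbb N}$ is the periodic orbit carrying $\omega_i$, and $[w]$ is the set of sequences beginning with $w$.

**Lemma 4.4.** *There are sets $\mathcal X^{\mathbb N}=M_0=M_1\supset M_2\supset\cdots$, each depending on finitely many coordinates, such that for every $\mu\in\mathcal E$:*

*(i) $\mu(M_k)>0$, unless $\mu=\omega_i$ for some $i<k$;*

*(ii) $\mu(\bigcap_kM_k)=0$.*

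*Proof:* Enumerate all pairs of a nonempty word and a positive integer as $(w_k,t_k)$, $k\ge1$. Given $M_k$, put
$$M'=M_k\setminus\big([w_k]\cap T^{-t_k}(M_k\setminus[w_k])\big).$$
If $\mu(M_k)>0$, then $\mu(M')>0$. Indeed, either the retained set $M_k\setminus[w_k]$ has positive measure, or the removed set is null.

Let $q=|O_k|$, and choose $m\ge q$ such that $M'$ depends only on the first $m$ letters. Put
$$B=\bigcup_{y\in O_k}[y_1^{m+q}],\qquad M_{k+1}=M'\setminus B.$$
If $x\in B$, then $x$ and $T^qx$ have the same first $m$ letters. If $T^{jq}x\in B$ for all $j\ge0$, then $x\in O_k$. Hence every $x\in M'\setminus O_k$ has an iterate $T^{jq}x$ in $M_{k+1}$. An ergodic law other than $\omega_k$ gives $O_k$ measure zero, so (i) follows by induction.

The intersection $M_\infty$ contains no periodic point. Suppose that $x$ and $T^tx$ both lie in $M_\infty$, with $t\ge1$. Some prefix $w$ of $x$ is not a prefix of $T^tx$, so $x$ was removed at the step for $(w,t)$. This is a contradiction. Thus no point of $M_\infty$ returns to it, and (ii) follows from Poincaré recurrence. ∎

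**Lemma 4.5.** *If cylinder functions satisfying (3.4) exist, they can be chosen to satisfy (3.5) as well.*

*Proof:* By grouping consecutive terms, we may assume that $\sum_{j>i}E_{\omega_i}|\phi_j|\le2^{-i}$ for every $i\ge1$. For $1\le i\le k$ put
$$b_{i,k}=\sum_{j>k}E_{\omega_i}\phi_j,\qquad C_{i,k}=\bigcup_{y\in O_i}[y_1^{m_k}].$$
Here $m_k$ is increasing, and large enough that $C_{1,k},\dots,C_{k,k}$ are disjoint. Define $S_{-1}=0$ and
$$S_k=\sum_{j\le k}\phi_j+\sum_{i=1}^kb_{i,k}I_{C_{i,k}},\qquad\phi_k'=S_k-S_{k-1}.$$

Fix $i$ and $x$, and consider the sequence $k\mapsto b_{i,k}I_{C_{i,k}}(x)$, taken to be zero for $k<i$. It tends to zero. Since the sets $C_{i,k}$ decrease in $k$, its total variation is at most $3\cdot2^{-i}$. Hence $\sum_k|\phi_k'|\le\sum_k|\phi_k|+3$, and the $\phi_k'$ satisfy (3.4).

Finally, $E_{\omega_i}S_k=\theta(\omega_i)$ for all $k\ge i$. This gives (3.5). ∎

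The next proof is the classical exhaustion argument (cf. Thorisson, 1996), carried out for all laws at once.

**Lemma 4.6.** *Let $\rho,\sigma_0,\sigma_1$ be admissible, with $E_\mu\rho=E_\mu\sigma_0+E_\mu\sigma_1<\infty$ for all $\mu\in\mathcal E$. There are admissible $\rho_0,\rho_1$ such that $\rho_0+\rho_1\le\rho$ and $E_\mu\rho_b=E_\mu\sigma_b$ for $b=0,1$ and all $\mu\in\mathcal E$.*

*Proof:* Let $r_i$ be the terms of $\rho$, and let $s_j$ list the terms of $\sigma_0$ and $\sigma_1$. Start with $\rho_0=\rho_1=0$, and run through all triples $(i,j,t)$ with $t\in\mathbb Z$.

At each step, let $g=\min(r_i,s_j\circ T^t)$, using the current functions. Subtract $g$ from $r_i$ and $g\circ T^{-t}$ from $s_j$. Add $g$ to $\rho_b$, where $s_j$ came from $\sigma_b$. At every step all these functions are nonnegative cylinder functions.

The limiting remainders satisfy $\min(r_i,s_j\circ T^t)=0$ for all $i,j,t$. They also satisfy $\sum_iE_\mu r_i=\sum_jE_\mu s_j$. If this common value were positive, ergodicity would give $i,j,t$ with $\mu(r_i>0,\ s_j\circ T^t>0)>0$. So it is zero, which proves the lemma. ∎

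The last lemma is a two-sided version of Lemma 4.3 of Morvai and Weiss (2021), and it uses their stopping times.

**Lemma 4.7.** *There is a map $X_1^\infty\mapsto\tilde X_{-\infty}^\infty$ such that, under every stationary law, $\tilde X$ has the law of $X_{-\infty}^\infty$ and each $\tilde X_n$ is almost surely determined by finitely many observations.*

*Proof:* Call $w_0,w_1,\dots$ a *chain* if $|w_0|=1$ and each $w_k$ occurs exactly twice in $w_{k+1}$, once as a prefix and once as a suffix. Given a chain, define intervals $I_0=\{0\}\subset I_1\subset\cdots$ with $|I_k|=|w_k|$, where $I_k$ is extended to the right for even $k$ and to the left for odd $k$. Writing $w_k$ on $I_k$ for all $k$ defines a two-sided sequence.

Let $w_0=X_1$, and let $w_{k+1}$ be the shortest prefix of $X_1^\infty$ that is longer than $w_k$ and ends with $w_k$. By recurrence this is almost surely a chain. Let $\tilde X$ be its two-sided sequence.

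Form a second chain from $X_{-\infty}^\infty$. Start with $X_0$, and extend alternately to the right and to the left until the current word occurs once more. The two-sided sequence of this chain is $X_{-\infty}^\infty$ itself.

The first construction yields a prescribed finite chain $w_0,\dots,w_k$ exactly when $X_1^{|w_k|}=w_k$. The second yields it exactly when $X_{I_k}=w_k$. Both events have probability $\mu(w_k)$. So the two chains have the same law, and so do their sequences. ∎
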